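# A shrinking projection method for the split common null point problem with unbounded resolvent errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a consistent split common null point problem in uniformly convex and smooth Banach spaces. At step $n$, each maximal monotone operator is accessed through one resolvent inclusion, with parameter $\lambda_n$ and enlargement $\varepsilon_n$. Tuyen, Ha and Thuy obtained strong convergence to the nearest solution when $\inf_n\lambda_n>0$ and $\lambda_n\varepsilon_n\to0$. By changing the points at which the inclusions are solved, we reach the same conclusion whenever
$$\sum_{n:\ \varepsilon_n\le\eta}\min\{1,\lambda_n^{\alpha},(\lambda_n\varepsilon_n)^{-\beta}\}=\infty\quad\text{for every }\eta>0,$$
where $\alpha,\beta$ depend only on the space. In particular, $\lambda_n\varepsilon_n$ may tend to infinity. In Hilbert spaces one can take $\alpha=\beta=1$. In infinite-dimensional Hilbert spaces this condition is also necessary: if it fails, no deterministic method converges, even weakly, to a solution of every such problem.

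**Keywords** Split common null point problem · Shrinking projection method · $\varepsilon$-enlargement · Unbounded errors · Resisting oracle

**Mathematics Subject Classification (2020)** 47H05 · 47J25 · 65K15 · 90C25

## 1 Introduction

Given closed convex sets $C,D$ and a bounded linear operator $T$, the split feasibility problem of Censor and Elfving [6] asks for a point $x\in C$ with $Tx\in D$. Replacing the sets by null point sets of maximal monotone operators gives the split common null point problem [5]. For finitely many operators $A_i$ on a Banach space $E$ and $B_j$ on a Banach space $F$, it reads:
$$\text{find }\ x^*\in S=\Big(\bigcap_iA_i^{-1}0\Big)\cap T^{-1}\Big(\bigcap_jB_j^{-1}0\Big).\tag{1}$$

Tuyen, Ha and Thuy combined the shrinking projection method [22] with $\varepsilon$-enlargements, which allow the resolvents to be computed inexactly. Their result can be written as follows.

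**Theorem 1.1** [23, Theorem 3.4] *Suppose that $E,F$ are uniformly convex and smooth, $T\ne0$ and $S\neq\emptyset$. Start from $x_0\in E$ and $C_0=E$. At step $n$, solve $J_F(Tx_n-y)\in\mu_nB_j^{\varepsilon_n}y$ for each $j$. Among these solutions, let $y_n$ be one for which*
$$z_n=x_n-r_nJ_E^{-1}T^*J_F(Tx_n-y_n)$$
*is farthest from $x_n$. Solve $J_E(z_n-t)\in\lambda_nA_i^{\varepsilon_n}t$ for each $i$, and among these solutions let $t_n$ be one farthest from $z_n$. Put*
$$C_{n+1}=\{z\in C_n:\langle Tz-y_n,J_F(Tx_n-y_n)\rangle\le\mu_n\varepsilon_n,\ \langle z-t_n,J_E(z_n-t_n)\rangle\le\lambda_n\varepsilon_n\}$$
*and $x_{n+1}=P_{C_{n+1}}x_0$. Then $x_n\to P_Sx_0$, provided that*

(C1) *$\{\lambda_n\},\{\mu_n\},\{r_n\}$ are bounded below by a positive number and $\{r_n\}$ is bounded;*

(C2) *$(\lambda_n+\mu_n)\varepsilon_n\to0$.*

Later work has enlarged the class of problems, for instance to multiple output sets [18] and to countable families of constraints [24]. Our concern is the conditions on the parameters.

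In a Hilbert space, a solution of $w-y\in\lambda B^\varepsilon y$ can lie at distance $\sqrt{\lambda\varepsilon}$ from the exact resolvent. Thus (C2) requires the resolvent errors to vanish. In the related strong convergence theorems that we know, the error entering an iteration either tends to zero or obeys a relative test, as in [21]. Boikanyo and Moroşanu [1] admit bounded errors, but multiply them by vanishing coefficients. Ibaraki [8] admits non-vanishing errors in the projection step, and then obtains a bound on the residual.

Small parameters are classical for the exact proximal point algorithm in a Hilbert space. The iterates converge weakly if $\sum\lambda_n^2=\infty$ [2], and their weighted averages do so if $\sum\lambda_n=\infty$ [9].

This leads to two questions.

**Question 1.** Can $P_Sx_0$ still be computed without (C1) and (C2), in particular when the resolvent errors are unbounded?

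**Question 2.** For exactly which sequences $\{\lambda_n\}$, $\{\varepsilon_n\}$ does a convergent method exist?

Theorem 3.4 answers Question 1 in all the spaces of Theorem 1.1, replacing (C1) and (C2) by one divergence condition for each operator. In a Hilbert space, when $\varepsilon_n\to0$, the condition is
$$\sum_n\frac{\lambda_n}{1+\lambda_n^2\varepsilon_n}=\infty.\tag{2}$$
Theorem 3.8 answers Question 2 for deterministic methods in infinite-dimensional Hilbert spaces, where our condition is necessary and sufficient. We do not claim optimality in other spaces.

The proofs draw on known ideas. Averaging points of enlarged graphs is the principle behind the transportation formula [3, 4] and the ergodic estimates of [12]. Steering the next point by an accumulated sum comes from dual averaging [15]. The necessity proof uses a resisting oracle in the sense of Nemirovski and Yudin [14], together with the extension technique of [7, 11].

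Section 2 collects the tools, and Section 3 contains the algorithm and both theorems. Section 4 treats three special problems. Section 5 gives two explicit examples.

## 2 Preliminaries

All spaces are real. We write $J$ for the normalized duality mapping and $P_C$ for the metric projection onto $C$. Let $F$ be uniformly convex and smooth, so that $J:F\to F^*$ is a bijection. For a maximal monotone operator $B:F\to2^{F^*}$ and $\varepsilon\ge0$, the $\varepsilon$-enlargement [4] is
$$B^\varepsilon y=\{v\in F^*:\langle y-z,v-z^*\rangle\ge-\varepsilon\ \text{ whenever } z^*\in Bz\}.$$
We have $B=B^0\subset B^\varepsilon$, and $B^{-1}0$ is closed and convex. For all $w\in F$ and $\lambda>0$, the inclusion $J(w-y)\in\lambda By$ has a solution [20]. Hence so does $J(w-y)\in\lambda B^\varepsilon y$.

The first lemma combines Pisier's renorming theorem with Xu's inequality.

**Lemma 2.1** (see [17, 25]) *For some $q,s\in(1,2]$, the space $F$ has an equivalent $q$-uniformly smooth norm $|\cdot|_1$ and $F^*$ has an equivalent $s$-uniformly smooth norm $|\cdot|_2$. For any such norms put $\varphi=|\cdot|_1^q/q$ and $\psi=|\cdot|_2^s/s$. There is $K\ge1$ such that, for all $y,h\in F$,*
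$$\|y\|^q\le K\varphi(y),\qquad\|\nabla\varphi(y)\|\le K\|y\|^{q-1},$$
$$\varphi(y+h)\le\varphi(y)+\langle h,\nabla\varphi(y)\rangle+K\|h\|^q.$$
*The same inequalities hold on $F^*$ for $\psi$ and $\nabla\psi:F^*\to F$, with $s$ in place of $q$.*

The next estimate is of a standard type. Put $\Delta(x,y)=\langle x-y,Jx-Jy\rangle$, and recall that $\Delta(x,y)\ge(\|x\|-\|y\|)^2$.

**Lemma 2.2** *After enlarging $K$, there is $\kappa\in[1/2,1]$ such that*
$$\|x-y\|\le K\,\Delta(x,y)^{1-\kappa}(\|x\|+\|y\|)^{2\kappa-1}\quad\text{for all }x\ne y.\tag{3}$$
*One can always take $\kappa=1$. If the modulus of convexity satisfies $\delta_F(t)\ge ct^p$ with $c>0$ and $p\geq2$, one can take $\kappa=1-1/p$.*

*Proof* For $\kappa=1$ this is the triangle inequality. In the other case we may assume $a=\|x\|\ge b=\|y\|>0$. Put $\hat x=x/a$, $\hat y=y/b$ and $t=\|\hat x-\hat y\|$. Since $\|\hat x+\hat y\|\le2-2\delta_F(t)$, both $\langle\hat x,J\hat y\rangle$ and $\langle\hat y,J\hat x\rangle$ are at most $1-2\delta_F(t)$. Therefore
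$$\Delta(x,y)\ge(a-b)^2+4c\,ab\,t^p.$$
It follows that $(a-b)^p\le a^{p-2}\Delta(x,y)$ and $(bt)^p\le a^{p-2}\Delta(x,y)/(4c)$. Now use $\|x-y\|\le a-b+bt$. □

**Definition 2.3** Fix $q,s,\varphi,\psi,\kappa$ as above. The *exponents* of $F$ for this choice are
$$\alpha=\frac{s}{2(s-1)},\qquad\beta=\frac{\kappa q}{q-1}.$$

In the classical spaces no renorming is needed, and we obtain these values.

| Space | $\alpha$ | $\beta$ |
|---|---|---|
| Hilbert space, with $\nabla\varphi=\nabla\psi=I$ | $1$ | $1$ |
| $L_p$, $1<p\le2$ | $1$ | $p/(2p-2)$ |
| $L_p$, $2\le p<\infty$ | $p/2$ | $2-2/p$ |

The last two lemmas are used only for necessity. They are variants of the extension theorems in [7, 11]; see also [10]. Let $H$ be a Hilbert space. For $P=(y,v)$ and $P'=(y',v')$ in $H\times H$, write
$$[P,P']=\langle y-y',v-v'\rangle.$$
We call points $P_i$ with tolerances $d_i\ge0$ *compatible* if $[P_i,P_l]+d_i+d_l\ge0$ for all $i,l$.

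**Lemma 2.4** *Let $P_1,\dots,P_m\in H\times H$, $w\in H$, $\lambda>0$ and $L=\{(y,v):y+\lambda v=w\}$. For $\pi$ in the unit simplex of $\mathbb R^m$, put*
$$\Gamma(\pi)=\max_{P\in L}\sum_i\pi_i[P,P_i].$$

(i) *$\Gamma$ is convex and continuous, and $\Gamma(\pi)\ge\frac12\sum_{i,l}\pi_i\pi_l[P_i,P_l]$.*

(ii) *If real numbers $d_i$ satisfy $\Gamma(\pi)+\sum_i\pi_id_i\ge0$ for all $\pi$, then some $P\in L$ satisfies $[P,P_i]+d_i\ge0$ for all $i$. This applies in particular to compatible points.*

*Proof* Let $\bar P=(\bar y,\bar v)=\sum_i\pi_iP_i$. Expanding gives
$$\sum_i\pi_i[P,P_i]=[P,\bar P]+\tfrac12\sum_{i,l}\pi_i\pi_l[P_i,P_l].$$
On $L$, the first term has maximum $\|w-\bar y-\lambda\bar v\|^2/(4\lambda)$, attained at $v=(w-\bar y+\lambda\bar v)/(2\lambda)$. Since $\Gamma$ is also a maximum of linear functions, (i) follows.

The maximizers range over a compact convex subset of $L$. On this set, $\sum_i\pi_i([P,P_i]+d_i)$ is continuous, concave in $P$ and linear in $\pi$. The minimax theorem gives the first claim in (ii). For compatible points, its hypothesis follows from (i) and $\sum_i\pi_id_i=\frac12\sum_{i,l}\pi_i\pi_l(d_i+d_l)$. □

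**Lemma 2.5** *For any non-empty family of compatible points $P_i=(y_i,v_i)$ with tolerances $d_i$, there is a maximal monotone operator $B$ on $H$ with $v_i\in B^{d_i}y_i$ for all $i$.*

*Proof* Consider the monotone sets $M\subset H\times H$ such that $[P,P_i]\ge-d_i$ for all $P\in M$ and all $i$. By Zorn's lemma, one of them is maximal in this collection. Call it $M$, and let $B$ be the operator with graph $M$. Adding the points of $M$, with tolerance $0$, keeps the given family compatible.

Fix $w\in H$. Each member $Q$ of the enlarged family, with tolerance $d$, defines a closed ball
$$\{v:[(w-v,v),Q]+d\ge0\}.$$
By Lemma 2.4(ii), any finitely many of these balls intersect. By weak compactness they all have a common point $v$, and $(w-v,v)\in M$ by the choice of $M$. So $I+B$ is onto, and $B$ is maximal monotone. The inclusions $v_i\in B^{d_i}y_i$ hold by construction. □

## 3 Main results

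Let $E$ be a uniformly convex Banach space. For $j=1,\dots,N$, let $F_j$ be a uniformly convex and smooth Banach space with exponents $\alpha_j,\beta_j$. Let $T_j:E\to F_j$ be bounded and linear, and let $B_j:F_j\to2^{F_j^*}$ be maximal monotone. We study the problem
$$\text{find }\ x^*\in S=\bigcap_{j=1}^NT_j^{-1}(B_j^{-1}0),\tag{4}$$
and assume that $S\ne\emptyset$. Problem (1) is the case in which each $T_j$ is $I$ or $T$.

Parameters $\lambda_{j,n}>0$ and $\varepsilon_{j,n}\ge0$ are given for $n\geq0$. With the convention $0^{-\beta}=\infty$, our only assumption on them is

**(C)** for every $j$ and every $\eta>0$,
$$\sum_{n:\ \varepsilon_{j,n}\le\eta}\min\big\{1,\ \lambda_{j,n}^{\alpha_j},\ (\lambda_{j,n}\varepsilon_{j,n})^{-\beta_j}\big\}=\infty.$$

We first describe the points at which the resolvent inclusions are solved. This is done separately for each operator, so we drop the index $j$.

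Divide the indices into consecutive blocks $n_k\le n<n_{k+1}$, $k\ge1$, with $n_1=0$, as follows. Put $\eta_k=1/(k+1)$. In block $k$, an index $n$ is called

- *idle* if $\varepsilon_n>\eta_k$, and then $t_n=0$;
- *short* if $\varepsilon_n\le\eta_k$ and $\lambda_n\le1$, and then $t_n=\eta_k\lambda_n^\alpha$;
- *long* if $\varepsilon_n\le\eta_k$ and $\lambda_n>1$, and then $t_n=\eta_k\Lambda_n^{-\beta}$, where $\Lambda_n=\max\{1,\lambda_n\varepsilon_n/\eta_k\}$.

The block ends as soon as the sum of its weights $t_n$ is at least $1$.

Within block $k$, we use the iterate $x_{n_k}$ and the pairs $(y_i,v_i)$ already produced by the algorithm below to define
$$c_k=Tx_{n_k},\qquad V_{k,n}=\sum_{\substack{n_k\le i<n\\ i\text{ short}}}t_iv_i,\qquad Y_{k,n}=\sum_{\substack{n_k\le i<n\\ i\text{ long}}}t_i(y_i-c_k).$$
The point used at step $n$ is
$$w_n=\begin{cases}c_k,&n\text{ idle},\\ c_k-\nabla\psi(V_{k,n}),&n\text{ short},\\ c_k-\Lambda_nJ^{-1}\nabla\varphi(Y_{k,n}),&n\text{ long}.\end{cases}\tag{5}$$
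A short step may return a very large $v_n$, and a long step a very large $y_n$. The corrections in (5) are designed to make these vectors cancel over a block.

**Algorithm 1** Choose $x_0\in E$ and put $C_0=E$. For $n=0,1,\dots$, compute each $w_{j,n}$ by (5), take any $y_{j,n}$ with
$$v_{j,n}:=\lambda_{j,n}^{-1}J(w_{j,n}-y_{j,n})\in B_j^{\varepsilon_{j,n}}y_{j,n},\qquad j=1,\dots,N,\tag{6}$$
and set
$$C_{n+1}=\{z\in C_n:\langle T_jz-y_{j,n},v_{j,n}\rangle\le\varepsilon_{j,n},\ j=1,\dots,N\},\qquad x_{n+1}=P_{C_{n+1}}x_0.$$

As in Theorem 1.1, each step solves one inclusion per operator, and the half-spaces have the same form.

**Lemma 3.1** *Under (C), every block is finite and its weights have sum in $[1,2]$.*

*Proof* In block $k$, every index with $\varepsilon_n\le\eta_k$ satisfies
$$t_n\ge\eta_k^{1+\beta}\min\{1,\lambda_n^\alpha,(\lambda_n\varepsilon_n)^{-\beta}\}.$$
By (C), the sum reaches $1$ after finitely many steps. It does not exceed $2$, because $t_n\le1$. □

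**Proposition 3.2** *Under (C), Algorithm 1 is well defined, and $\{x_n\}$ converges strongly to a point $\bar x\in\bigcap_nC_n$ with $\|\bar x-x_0\|\le\operatorname{dist}(x_0,S)$.*

*Proof* The inclusions (6) are solvable. If $z\in S$, then $0\in B_jT_jz$, so (6) gives $\langle T_jz-y_{j,n},v_{j,n}\rangle\le\varepsilon_{j,n}$. Thus the $C_n$ are decreasing closed convex sets containing $S$.

Consequently $\|x_n-x_0\|$ increases to some $R\le\operatorname{dist}(x_0,S)$. For $m\ge n$, the midpoint of $x_n$ and $x_m$ lies in $C_n$. Its distance from $x_0$ is therefore at least $\|x_n-x_0\|$, which tends to $R$. By uniform convexity, $\{x_n\}$ is a Cauchy sequence. Its limit has the stated properties. □

The next proposition is the main estimate.

**Proposition 3.3** *Assume (C). Fix $j$, drop it from the notation, and put $z=T\bar x$. With sums taken over block $k$, as $k\to\infty$ we have*
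$$\Big\|\sum t_n(y_n-z)\Big\|\to0,\qquad\Big\|\sum t_nv_n\Big\|\to0,\qquad\sum t_n\big(\langle y_n-z,v_n\rangle+\varepsilon_n\big)\to0.$$

*Proof* Idle indices contribute nothing, so we omit them. Within block $k$, write $c,\eta,Y_n,V_n$ for $c_k,\eta_k,Y_{k,n},V_{k,n}$, where $n_k\le n\le n_{k+1}$. Put
$$a_n=\nabla\varphi(Y_n),\qquad b_n=\nabla\psi(V_n),\qquad\Phi_n=\varphi(Y_n)+\psi(V_n),$$
$$\zeta_k=\|c_k-z\|,\qquad\theta_k=9K^3\eta_k^{\min\{q,s\}-1}.$$
Then $\theta_k\to0$, and $\zeta_k\to0$ by Proposition 3.2.

Let $\delta_n=1$ for short $n$ and $\delta_n=\Lambda_n/\lambda_n$ for long $n$. In both cases $0<\delta_n\le1$ and $\varepsilon_n/\delta_n\le\eta$. Define
$$u_n=\frac{v_n}{\delta_n},\qquad\sigma_n=\frac{\langle y_n-z,v_n\rangle+\varepsilon_n}{\delta_n}.$$
Since $\bar x\in C_{n+1}$, we have $\sigma_n\ge0$. Moreover,
$$\langle y_n-c,u_n\rangle\ge\sigma_n-\eta+\langle z-c,u_n\rangle.\tag{7}$$

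*Step 1. Short indices.* Put $G_n=\lambda_n\|v_n\|^2$. By (5) and (6), $y_n-c=-b_n-\lambda_nJ^{-1}v_n$. As $\lambda_n\le1$, this gives
$$\langle b_n,v_n\rangle=-G_n-\langle y_n-c,u_n\rangle,\qquad\|y_n-c\|\le\|b_n\|+\sqrt{G_n}.\tag{8}$$
The choice of $\alpha$ gives $t_n^{s-1}=\eta^{s-1}\lambda_n^{s/2}$. Hence
$$K\|t_nv_n\|^s=K\eta^{s-1}t_nG_n^{s/2}\le\theta_kt_n(1+G_n).$$
Applying Lemma 2.1 to $\psi(V_n+t_nv_n)$, we obtain
$$\Phi_{n+1}\le\Phi_n-t_n\big(G_n+\langle y_n-c,u_n\rangle\big)+\theta_kt_n(1+G_n).\tag{9}$$

*Step 2. Inequality (9) also holds at a long index if $\|a_n\|\le1$.* Here $J(w_n-y_n)=\Lambda_nu_n$ and $J(w_n-c)=-\Lambda_na_n$. Put
$$G_n=\Lambda_n^{-1}\Delta(w_n-y_n,w_n-c)=-\langle y_n-c,u_n+a_n\rangle\ge0.$$
From $\Delta(x,y)\ge(\|x\|-\|y\|)^2$ and $\Lambda_n\ge1$ we get
$$\|u_n\|\le\|a_n\|+\sqrt{G_n}.\tag{10}$$
If $\|a_n\|\le1$, then
$$\|w_n-y_n\|+\|w_n-c\|\le\Lambda_n(2+\sqrt{G_n})\le3\Lambda_n(1+G_n)^{1/2}.$$
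So (3) gives $\|y_n-c\|\le3K\Lambda_n^\kappa(1+G_n)^{1/2}$. The choice of $\beta$ gives $t_n^{q-1}=\eta^{q-1}\Lambda_n^{-\kappa q}$, and therefore
$$K\|t_n(y_n-c)\|^q\le\theta_kt_n(1+G_n).$$
Since $\langle y_n-c,a_n\rangle=-G_n-\langle y_n-c,u_n\rangle$, Lemma 2.1 applied to $\varphi(Y_n+t_n(y_n-c))$ yields (9).

*Step 3. A uniform bound on late blocks.* Define
$$\mathcal E_n=\Phi_n+\sum_{n_k\le i<n}t_i(G_i+\sigma_i),\qquad\gamma_k=4\eta_k+4\theta_k+10\zeta_k.$$
All terms of $\mathcal E_n$ are non-negative, and $\gamma_k\to0$. Take $k$ so large that
$$\theta_k+K\zeta_k\le\tfrac12,\qquad K(K\gamma_k)^{(q-1)/q}\le1.$$
We prove by induction that
$$\mathcal E_n\le\gamma_k\qquad(n_k\le n\le n_{k+1}).\tag{11}$$

We have $\mathcal E_{n_k}=0$. Suppose that $\mathcal E_i\le\gamma_k$ for $n_k\le i<n$. Then $\|a_i\|\le1$ for these $i$ by Lemma 2.1, so (9) holds at each of them. Summing (9) and using (7) and $\sum t_i\le2$, we find
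$$\mathcal E_n\le2\eta+\theta_k(2+\mathcal E_n)+\zeta_k\Big\|\sum_{n_k\le i<n}t_iu_i\Big\|.$$
The short indices contribute $V_n$ to the last sum, and $\|V_n\|\le1+K\psi(V_n)$. At long indices, (10) gives $\|u_i\|\le2+G_i$. Hence the last norm is at most $5+K\mathcal E_n$, and
$$\mathcal E_n\le\tfrac12\gamma_k+(\theta_k+K\zeta_k)\mathcal E_n.$$
This proves (11).

*Step 4. Passage to the limit.* By (11) and Lemma 2.1, the maxima of $\|Y_n\|$, $\|V_n\|$, $\|a_n\|$ and $\|b_n\|$ over $n_k\le n\le n_{k+1}$ tend to zero. The Cauchy–Schwarz inequality gives $\sum t_n\sqrt{G_n}\le\sqrt{2\gamma_k}$. From (8), (10) and $\delta_n\le1$,
$$\Big\|\sum t_n(y_n-z)\Big\|\le2\zeta_k+\|Y_{n_{k+1}}\|+\sum_{n\text{ short}}t_n\big(\|b_n\|+\sqrt{G_n}\big)\to0,$$
$$\Big\|\sum t_nv_n\Big\|\le\|V_{n_{k+1}}\|+\sum_{n\text{ long}}t_n\big(\|a_n\|+\sqrt{G_n}\big)\to0.$$
The third sum in the statement equals $\sum t_n\delta_n\sigma_n$, which lies in $[0,\gamma_k]$. □

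We can now answer Question 1.

**Theorem 3.4** *Let $E$ be uniformly convex, let each $F_j$ be uniformly convex and smooth, and suppose that the set $S$ in (4) is non-empty. If (C) holds, then every sequence generated by Algorithm 1 converges strongly to $P_Sx_0$.*

*Proof* Fix $j$, drop the index, and let $z=T\bar x$. For any $\xi^*\in B\xi$, (6) gives $\langle y_n-\xi,v_n-\xi^*\rangle+\varepsilon_n\ge0$, that is,
$$\big(\langle y_n-z,v_n\rangle+\varepsilon_n\big)+\langle z-\xi,v_n\rangle-\langle y_n-z,\xi^*\rangle+\langle\xi-z,\xi^*\rangle\ge0.$$
Multiply by $t_n$, sum over block $k$, and divide by $\sum t_n\ge1$. Letting $k\to\infty$ and using Proposition 3.3, we get $\langle\xi-z,\xi^*\rangle\ge0$. Maximality gives $0\in Bz$.

This holds for each $j$, so $\bar x\in S$. Since $\|\bar x-x_0\|\le\operatorname{dist}(x_0,S)$, we conclude that $\bar x=P_Sx_0$. □

*Remark 3.5* Under (C1) and (C2), $\varepsilon_n\to0$ and the terms of the series in (C) are bounded away from zero. So Theorem 3.4 covers every problem and every choice of $\lambda_n,\mu_n,\varepsilon_n$ covered by Theorem 1.1. It needs neither the parameters $r_n$ nor the norms $\|T_j\|$. Example 5.1 shows that the iteration of Theorem 1.1 itself can fail under (C).

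**Corollary 3.6** *In Theorem 3.4, suppose that every $F_j$ is a Hilbert space, with $\alpha_j=\beta_j=1$. If, for each $j$, $\varepsilon_{j,n}\to0$ and the parameters satisfy (2), then $x_n\to P_Sx_0$.*

*Proof* We have $\lambda/(1+\lambda^2\varepsilon)\le\min\{\lambda,(\lambda\varepsilon)^{-1}\}\le2\lambda/(1+\lambda^2\varepsilon)$. Truncating the terms of a non-negative series at $1$ does not affect its divergence. Thus (2) is equivalent to (C) in this case. □

We turn to Question 2. Let $H$ be a Hilbert space, and fix $\lambda_n>0$ and $\varepsilon_n\ge0$. A *deterministic method* chooses, at step $n$, a query $w_n\in H$ and an output $x_n\in H$ as arbitrary functions of the previous answers $y_0,\dots,y_{n-1}$. The answers are *admissible* for a maximal monotone operator $B$ if
$$w_n-y_n\in\lambda_nB^{\varepsilon_n}y_n\quad\text{for all }n.$$
The method may know both parameter sequences in advance. There is no restriction on its memory or on the size or direction of its queries.

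Let $U=\{z\in H:\|z\|\le2\}$. Finding a point of $U\cap B^{-1}0$ is the case of (1) with $T=I$ and a single known operator $A$, the normal cone of $U$. For $B$, condition (C) reads
$$\sum_{n:\ \varepsilon_n\le\eta}\min\{1,\lambda_n,(\lambda_n\varepsilon_n)^{-1}\}=\infty\quad\text{for every }\eta>0.\tag{12}$$

**Proposition 3.7** *Let $H$ be infinite-dimensional, let $e\in H$ be a unit vector, and suppose that (12) fails. For every deterministic method there are maximal monotone operators $B_+,B_-$ and one sequence of answers, admissible for both, such that*
$$\emptyset\ne U\cap B_\pm^{-1}0\subset\{z:\pm\langle z,e\rangle\ge1/2\}.$$

*Proof* We construct the answers first and the operators afterwards.

*Step 1. The invariant.* Choose $\eta>0$ for which the series in (12) converges, and put $I_0=\{n:\varepsilon_n>\eta\}$. The other indices can be split into sets $I_1,I_2$ with
$$\sum_{n\in I_1}\lambda_n<\infty,\qquad\sum_{n\in I_2}\frac1{\lambda_n\varepsilon_n}\le\frac1{64}.$$
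Indeed, the minimum in (12) equals $1$ at only finitely many of them. Put those in $I_1$, sort the rest according to which term attains the minimum, and move finitely many indices from $I_2$ to $I_1$.

Fix $\nu>0$ with $2\nu\le\eta$ and $8\nu\sum_{n\in I_1}\lambda_n\le1$. For $g,h$ orthogonal to $e$, consider four *hidden points*
$$Z_\pm=(g\pm e,\,0),\qquad W_\pm=(g\pm e,\ h\mp\nu e).$$
Whatever $g$ and $h$ are,
$$[Z_+,Z_-]=[Z_\pm,W_\pm]=0,\qquad[Z_\pm,W_\mp]=-2\nu,\qquad[W_+,W_-]=-4\nu.\tag{13}$$

Starting from $g=h=0$, we construct points $P_n=(y_n,v_n)$ in $L_n=\{(y,v):y+\lambda_nv=w_n\}$ and update $g,h$. We maintain the inequalities
$$[P_i,P_l]+\varepsilon_i+\varepsilon_l\ge0,\qquad[P_i,X]+\varepsilon_i\ge0\tag{14}$$
for all points $P_i,P_l$ constructed so far and all current hidden points $X$.

At step $n$ we first find an auxiliary point $P\in L_n$. We then choose a unit vector $e_n$ orthogonal to $e$, to all earlier $e_i$, and to both components of $P,P_0,\dots,P_{n-1}$. Adding a multiple of $e_n$ to just one of $g,h$ leaves $[P_i,X]$ unchanged for $i<n$. So only the inequalities involving $P_n$ need to be checked.

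*Step 2. Indices in $I_0\cup I_2$.* Give tolerance $\varepsilon_i$ to $P_i$ for $i<n$, tolerance $0$ to $Z_\pm$, and tolerance $2\nu$ to $W_\pm$. By (13) and (14), these points are compatible. Lemma 2.4 gives $P\in L_n$ with
$$[P,P_i]\ge-\varepsilon_i,\qquad[P,Z_\pm]\ge0,\qquad[P,W_\pm]\ge-2\nu.$$

If $n\in I_0$, take $P_n=P$ and keep $g,h$. Then (14) persists because $\varepsilon_n>2\nu$.

If $n\in I_2$, put $\rho=\sqrt{\lambda_n\varepsilon_n}>0$ and
$$P_n=P+(\rho e_n,-\rho e_n/\lambda_n)\in L_n.\tag{15}$$
Replace $h$ by $h-(2\nu/\rho)e_n$. The brackets of $P_n$ with $P_i$ and $Z_\pm$ are those of $P$, decreased by $\rho^2/\lambda_n=\varepsilon_n$. For the updated points $W'_\pm$,
$$[P_n,W'_\pm]=[P,W_\pm]-\varepsilon_n+2\nu\ge-\varepsilon_n.$$
So (14) persists, and $\|h\|^2$ increases by $4\nu^2/(\lambda_n\varepsilon_n)$.

*Step 3. Indices in $I_1$.* Form the function $\Gamma$ of Lemma 2.4 from $L_n$, the earlier $P_i$ and the four hidden points. Let $\tau(\pi)$ be the total weight of the hidden points, and put
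$$\Psi(\pi)=\Gamma(\pi)+\sum_{i<n}\pi_i\varepsilon_i.$$
Use tolerance $\varepsilon_i$ for $P_i$ and $0$ for each hidden point. By (14), only a pair of hidden points can violate compatibility, and by (13) it does so by at most $4\nu$. Lemma 2.4(i) therefore gives
$$\Psi(\pi)+2\nu\tau(\pi)^2\ge0.$$

Let $\pi_*$ minimize the left side over the simplex, and put $\tau_*=\tau(\pi_*)$. Compare $\pi_*$ with $(1-t)\pi_*+t\pi$, use the convexity of $\Psi$, and let $t\downarrow0$. This yields
$$\Psi(\pi)-\Psi(\pi_*)+4\nu\tau_*(\tau(\pi)-\tau_*)\ge0.$$
Hence $\Psi(\pi)+4\nu\tau_*\tau(\pi)-2\nu\tau_*^2\ge0$ for all $\pi$. By Lemma 2.4(ii), there is $P\in L_n$ with
$$[P,P_i]+\varepsilon_i\ge2\nu\tau_*^2,\qquad[P,X]\ge2\nu\tau_*^2-4\nu\tau_*$$
for all $i<n$ and all hidden points $X$.

Define $P_n$ by (15), now with $\rho=\tau_*\sqrt{2\nu\lambda_n}$. Replace $g$ by $g+2\sqrt{2\nu\lambda_n}\,e_n$. Then
$$[P_n,P_i]=[P,P_i]-2\nu\tau_*^2\ge-\varepsilon_i,$$
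and each updated hidden point $X'$ satisfies
$$[P_n,X']=[P,X]-2\nu\tau_*^2+4\nu\tau_*\ge0.$$
So (14) persists, and $\|g\|^2$ increases by $8\nu\lambda_n$.

*Step 4. The two operators.* The increments of $g$ and $h$ are mutually orthogonal and square summable. Hence $g$ and $h$ converge. Their limits, again denoted by $g,h$, are orthogonal to each other and to $e$, and satisfy
$$\|g\|\le1,\qquad\|h\|\le\nu/4.$$
By continuity, (14) holds for the limiting hidden points.

For each sign, the points $P_n$ with tolerances $\varepsilon_n$, together with $Z_\pm,W_\pm$ with tolerance $0$, are compatible. Lemma 2.5 gives a maximal monotone operator $B_\pm$ for which all answers are admissible and whose graph contains $Z_\pm$ and $W_\pm$. In particular, $g\pm e\in U\cap B_\pm^{-1}0$.

If $z\in U\cap B_\pm^{-1}0$, monotonicity gives
$$0\le[(z,0),W_\pm]=\nu(\pm\langle z,e\rangle-1)-\langle z,h\rangle.$$
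Since $|\langle z,h\rangle|\le\nu/2$, we obtain $\pm\langle z,e\rangle\ge1/2$. □

**Theorem 3.8** *Let $H$ be an infinite-dimensional Hilbert space, and let $\lambda_n>0$ and $\varepsilon_n\ge0$. The following are equivalent.*

(i) *Condition (12) holds.*

(ii) *Some deterministic method converges strongly to the null point of least norm, for every maximal monotone $B$ with $B^{-1}0\ne\emptyset$ and all admissible answers.*

(iii) *Some deterministic method converges weakly to a point of $U\cap B^{-1}0$, for every maximal monotone $B$ with $U\cap B^{-1}0\ne\emptyset$ and all admissible answers.*

*Proof* Theorem 3.4 with $N=1$, $T_1=I$ and $x_0=0$ shows that (i) implies (ii). If $U$ contains a null point, it contains the one of least norm, so (ii) implies (iii).

If (i) fails, Proposition 3.7 makes any method produce the same outputs for two problems with disjoint non-empty solution sets. A weak limit cannot belong to both sets, so (iii) fails. □

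## 4 Applications

In this section $E$, $F_j$ and $T_j$ are as in Theorem 3.4.

### 4.1 Split minimum point problem

For a proper, convex, lower semicontinuous function $f$, the operator $\partial f$ is maximal monotone [19]. Its $\varepsilon$-subdifferential satisfies $\partial_\varepsilon f\subset(\partial f)^\varepsilon$, as one sees by adding the two subgradient inequalities. Theorem 3.4 therefore gives the following result.

**Theorem 4.1** *Let $f_j:F_j\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with $S=\bigcap_jT_j^{-1}(\operatorname{argmin}f_j)\ne\emptyset$. Run Algorithm 1 with points satisfying*
$$J(w_{j,n}-y_{j,n})\in\lambda_{j,n}\partial_{\varepsilon_{j,n}}f_j(y_{j,n}).$$
*If (C) holds, then $x_n\to P_Sx_0$.*

### 4.2 Multiple-sets split feasibility problem

Here the resolvents are metric projections, and their tolerances need not be bounded.

**Theorem 4.2** *Let $Q_j\subset F_j$ be closed and convex, with $S=\bigcap_jT_j^{-1}Q_j\ne\emptyset$. Let $\tau_{j,n}\ge0$ satisfy $\sum_n(1+\tau_{j,n})^{-\beta_j}=\infty$ for each $j$. Run Algorithm 1 with $\lambda_{j,n}=(n+2)(1+\tau_{j,n})$, $\varepsilon_{j,n}=\tau_{j,n}/\lambda_{j,n}$, and any $y_{j,n}\in Q_j$ such that*
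$$\langle z-y_{j,n},J(w_{j,n}-y_{j,n})\rangle\le\tau_{j,n}\quad\text{for all }z\in Q_j.$$
*Then $x_n\to P_Sx_0$.*

*Proof* This is the inclusion of Theorem 4.1 for the indicator function of $Q_j$. Since $\varepsilon_{j,n}\to0$, $\lambda_{j,n}>1$ and $\lambda_{j,n}\varepsilon_{j,n}=\tau_{j,n}$, condition (C) holds. □

In Hilbert spaces, for example, $\tau_{j,n}=n$ is allowed.

### 4.3 Split variational inequality problem

**Theorem 4.3** *Let $Q_j\subset F_j$ be non-empty, closed and convex, and let $A_j:Q_j\to F_j^*$ be monotone and hemicontinuous. Suppose that*
$$S=\{x:T_jx\in Q_j\text{ and }\langle z-T_jx,A_jT_jx\rangle\ge0\text{ for all }j\text{ and all }z\in Q_j\}$$
*is non-empty. Run Algorithm 1 with any $y_{j,n}\in Q_j$ such that*
$$\langle z-y_{j,n},\lambda_{j,n}A_jy_{j,n}+J(y_{j,n}-w_{j,n})\rangle\ge-\lambda_{j,n}\varepsilon_{j,n}\quad\text{for all }z\in Q_j.$$
*If (C) holds, then $x_n\to P_Sx_0$.*

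*Proof* Let $N_{Q_j}$ be the normal cone operator. Then $B_j=A_j+N_{Q_j}$ is maximal monotone [20], and $S$ is the set in (4). Omitting indices, for $z\in Q$ and $z^*\in N_Qz$ we have
$$\langle z-y,Az+z^*-v\rangle\ge\langle z-y,Ay-v\rangle\ge-\varepsilon.$$
So (6) holds and Theorem 3.4 applies. □

## 5 Examples

**Example 5.1** Let $E=F=\mathbb R$, $T=I$, $B=N_{(-\infty,0]}$ and $x_0=1$, so that $P_Sx_0=0$. Take $\lambda_n=\mu_n=n+2$ and $\varepsilon_n=1/(n+2)$. Condition (C) holds, but (C2) does not. Suppose that each inclusion for $B$ is answered by its exact solution $y=\min\{w,0\}$.

In the iteration of Theorem 1.1, with $A=0$ and $r_n=1$, the only non-trivial half-space ever generated is $\{z\le1\}$. Hence $x_n=1$ for all $n$.

In Algorithm 1 every index is long. In block $k$ we have $\Lambda_n=k+1$ and $t_n=(k+1)^{-2}$, and the queries are
$$w_{n_k+i}=c_k\Big(1+\frac{i}{k+1}\Big),\qquad0\le i<(k+1)^2.$$
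A query $w>0$ generates the half-space $\{z\le1/w\}$, so $x_1,\dots,x_4$ equal $1,\frac23,\frac12,\frac25$. The last query of block $k$ is at least $(k+1)c_k$. Therefore
$$0<c_{k+1}\le\min\Big\{c_k,\frac1{(k+1)c_k}\Big\}\le\frac1{\sqrt{k+1}},$$
and the non-increasing sequence $\{x_n\}$ tends to $0$.

**Example 5.2** Let $\lambda_n=\mu_n=(n+1)^a$ and $\varepsilon_n=(n+1)^{-b}$, with $a\in\mathbb R$ and $b>0$. The admissible ranges are as follows.

| Result | Range of $a$ |
|---|---|
| Theorem 1.1 | $0\le a<b$ |
| Theorem 3.4, with exponents $\alpha,\beta$ | $-1/\alpha\le a\le b+1/\beta$ |
| Theorem 3.4, in Hilbert spaces | $-1\le a\le b+1$ |

In the Hilbert case with $a=b+1$, the permitted resolvent error is $\sqrt{n+1}$, and Algorithm 1 still converges strongly. If $a>b+1$ or $a<-1$, Theorem 3.8 shows that in infinite dimensions no deterministic method works for all operators and all admissible answers.
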